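# Nash's Axioms and Sublinear Distributed Time Single Out Proportional Fairness in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Proportional fairness is commonly justified as the only allocation that satisfies Nash's four bargaining axioms. That uniqueness relies on bargaining sets which no network produces. We impose the axioms only on networks, with arbitrary 0–1 routing matrices and arbitrary capacities, and determine every rule that satisfies them and is the limit of a distributed algorithm. These are the α-fair rules, $0<\alpha\le\infty$, and a one-parameter family of throughput-maximizing rules. Neither an objective function nor continuity is assumed. We then show that speed restores uniqueness. With synchronous rounds and messages of unrestricted size, bringing each of $N$ users within a fixed factor of its rate takes $\Theta(\sqrt N)$ rounds in the worst case for proportional fairness, and $\Theta(N)$ rounds for every other rule in the list. Thus proportional fairness is the only rule that satisfies Nash's axioms on networks and can be computed in sublinear time. If symmetry is required only between users with equal budgets, the same conditions leave exactly the weighted Nash solutions.

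**Index Terms—** Bandwidth allocation, distributed algorithms, fairness axioms, Nash bargaining solution, proportional fairness.

## I. INTRODUCTION

Elastic connections adapt their rates to the bandwidth that a network leaves for them, so the network needs a rule for dividing that bandwidth. Yaïche, Mazumdar and Rosenberg [21], following [15], proposed to choose the rule by the axioms of Nash [18]: Pareto optimality, linearity, independence of irrelevant alternatives, and symmetry. The Nash bargaining solution (NBS) maximizes the product of the rates in excess of the guaranteed minima, and so coincides with Kelly's proportional fairness [9]. They went on to compute it by a distributed algorithm and to attach budgets and prices to it. Proportional fairness has since been described as the only bandwidth allocation that satisfies Nash's axioms (see, e.g., [14]).

There is a gap in this description. Nash's theorem concerns rules defined on all convex bargaining sets, and its proof rescales each player's axis separately. A network has a 0–1 routing matrix, and a rescaled constraint such as $2x_1+x_2\le1$ is not the constraint of any link. On networks, linearity says little more than that the unit of bandwidth is immaterial, and max–min fairness passes all four axioms. Three questions follow: 1) which rules the axioms actually allow on networks; 2) whether a requirement native to networking picks out the NBS among them; and 3) what changes when users have different budgets.

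In this paper we answer these questions for rules that are defined on all networks and are limits of distributed algorithms. The axioms allow exactly the α-fair rules of Mo and Walrand [16] and a family of rules that maximize throughput first. The requirement that picks out the NBS is speed. If message size is unrestricted, any of these rules can be computed for $N$ users in $N$ rounds by collecting the whole network at every user. Each rule other than the NBS needs a constant fraction of that time in the worst case, even to give every user its rate within a fixed factor. The NBS needs only order $\sqrt N$ rounds. Axiomatic fairness and fast distributed computation, which are separate goals in [21], therefore determine the solution together.

Power-law fairness criteria have been characterized before, from stronger starting points. Welfare economics starts from a continuous separable ordering of allocations [17]. Lan *et al.* [10] start from a numerical fairness index. Borst, Walton and Zwart [4] start from utility maximization and show that scaling properties force weighted α-fairness. The existence of an objective is a real assumption, since with three or more players it does not follow from independence of irrelevant alternatives [20]. Lensberg [11] derives an additive objective from continuity and consistency, using general convex sets. Csiszár [6] obtains related results for selection rules on general affine sets. We have only 0–1 constraints to work with, and we assume neither continuity nor consistency.

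On the algorithmic side, [13] and [7] approximate the α-fair *objective value* in polylogarithmically many rounds at fixed accuracy. This does not control the rate of an individual user. For the NBS, Criado, Martínez-Rubio and Pokutta [5] reach additive error $\varepsilon$ in the sum of logarithms in $\tilde O(N/\varepsilon)$ rounds with short messages, which gives each user a fixed factor in nearly linear time. Afek, Mansour and Ostfeld [1] showed that max–min rates can amplify a small change exponentially. Our lower bound uses amplification of that kind for every $\alpha\ne1$. We know of no earlier characterization of a bargaining solution by its distributed complexity.

The paper is organized as follows. Section II gives the framework and states the main theorem. Section III classifies the rules, and Section IV determines the time needed to compute them. Section V treats budgets. The longer proofs are in the Appendix.

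## II. BASIC FRAMEWORK

In [21] the admissible rates satisfy $\mathrm{MR}\le x\le \mathrm{PR}$ and $Ax\le C$, where $A$ is a 0–1 matrix and the minimum rates MR form the initial agreement point. Nash's linearity axiom lets us subtract MR, and a peak rate is a link with a single user. We therefore work with excess rates and spare capacities.

**Definition 2.1:** A *network* has finitely many users, drawn from an infinite supply of labels, and finitely many links. A link $l$ is a nonempty set of users with a capacity $c_l\ge0$. Every user belongs to some link. With $x(l)=\sum_{i\in l}x_i$, the *rate set* is
$$U=\{x\ge0:\ x(l)\le c_l\ \text{for all } l\}.$$
Each user has a *type* $\theta_i\in\Theta$, for instance a budget. A *rule* $S$ chooses, for every network, a point $S(U)\in U$ that depends only on $U$ and the types.

The intersection of two rate sets on the same users is a rate set. So is the product $U\times V$ of rate sets on disjoint users.

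**Definition 2.2:** $S$ is a *Nash rule* if it satisfies the following for all rate sets $U,V$.

1. *Pareto optimality:* if $y\in U$ and $y\ge S(U)$, then $y=S(U)$.
2. *Linearity:* if $D$ is a positive diagonal matrix and $DU$ is a rate set, then $S(DU)=DS(U)$.
3. *Irrelevant alternatives:* if $V\subseteq U$ and $S(U)\in V$, then $S(V)=S(U)$.
4. *Symmetry:* if $\theta_i=\theta_j$ and $U$ is unchanged by exchanging $i$ and $j$, then $S_i(U)=S_j(U)$.

With a single type these are the axioms of [21, Definition 2.2], restricted to networks.

For distributed computation we use the standard local model [12]. Two users are at distance one if they share a link. The *$t$-view* of user $i$ consists of the users within distance $t$ of $i$, their types, and their links, with capacities and lists of members. It represents what $i$ can learn in $t$ rounds of unrestricted messages.

**Definition 2.3:** A *distributed algorithm* gives each user an estimate $x_i(t)$ that depends only on $t$, on its $t$-view, and on a common upper bound $N$ for the number of users. It *computes* $S$ if $x_i(t)\to S_i(U)$ for every $N$ and every network with at most $N$ users. A rule is *distributed* if some algorithm computes it.

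For $K>1$, the *time* $T_K(N)$ of the algorithm is the least $t_0$ such that
$$S_i(U)/K\le x_i(t)\le K\,S_i(U)$$
for all these networks, all users, and all $t\ge t_0$. A distributed rule is *fast* if, for each finite set of types, some algorithm computing it has $T_K(N)=o(N)$ for some $K$ on networks with those types.

We can now state the main result.

**Theorem 2.1:** Suppose there is a single type. Let $S$ be a distributed Nash rule and fix $K>1$. The least achievable $T_K(N)$ is $\Theta(\sqrt N)$ if $S$ is the NBS and $\Theta(N)$ otherwise, with constants depending on $S$ and $K$. In particular, the NBS is the only fast Nash rule.

The proof occupies Sections III and IV. We begin with two simple facts.

**Lemma 2.1:** A rule is distributed if and only if
$$S(U\times V)=(S(U),S(V))\tag{1}$$
for all rate sets on disjoint users. In that case $T_K(N)\le N$ is achievable.

*Proof:* Placing a disjoint network beside $U$ changes no view in $U$, so (1) is necessary. Conversely, consider the *truncation algorithm*: user $i$ deletes all users at distance more than $t$ and applies $S$ to what remains. For $t\ge N$ this is the connected component of $i$, so by (1) the estimate is exact. □

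**Lemma 2.2:** A rule satisfying (1) is linear if and only if $S(\lambda U)=\lambda S(U)$ for all scalars $\lambda>0$.

The proof is in the Appendix.

## III. FAIR ALLOCATION RULES FOR ELASTIC CONNECTIONS

### A. The Rules

In every sum to be maximized, we omit the users whose rate is zero on the whole set under consideration. The *max–min point* of a compact convex set is the unique point whose coordinates, sorted increasingly, are lexicographically largest. The *min–max point* is the one whose coordinates, sorted decreasingly, are lexicographically smallest.

For $0<\alpha<\infty$, the *α-fair rule* maximizes $\sum_i x_i^{1-\alpha}/(1-\alpha)$ over $U$. At $\alpha=1$ the sum is $\sum_i\ln x_i$ and the rule is the NBS. The ∞-fair rule chooses the max–min point of $U$.

Let $\bar U$ be the face of $U$ on which the throughput $\sum_i x_i$ is largest. For real $\beta$, the *β-throughput rule* maximizes $\sum_i v_\beta(x_i)$ over $\bar U$, where
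$$v_0(t)=-t\ln t,\qquad v_1(t)=\ln t,\qquad v_\beta(t)=\frac{t^{1-\beta}}{\beta(1-\beta)}\ \text{ otherwise}.$$
Thus $v_\beta''(t)=-t^{-\beta-1}$. For $\beta=\infty$ and $\beta=-\infty$, the rule chooses the max–min and the min–max point of $\bar U$, respectively.

**Theorem 3.1:** With a single type, the distributed Nash rules are exactly the α-fair rules, $0<\alpha\le\infty$, and the β-throughput rules, $-\infty\le\beta\le\infty$.

**Remark 3.1:** Take two unit links, one user crossing both, and one local user on each. The α-fair rule gives the long user $1/(1+2^{1/\alpha})$, and the throughput rules give it $0$. So the axioms permit every share in $[0,1/2]$, and not only the Nash share $1/3$.

### B. Marginal Utilities

We first show that a rule behaves like a utility maximizer on any finite collection of networks. Types are allowed here. The proof is in the Appendix.

**Proposition 3.1:** Let $S$ be a distributed Nash rule and $F$ a finite family of networks. There are strictly increasing, strictly concave functions $u_\theta$ on $[0,\infty)$, with finite right derivatives $p_\theta$, such that $S(U)$ maximizes $\sum_iu_{\theta_i}(x_i)$ over $U$ for every network in $F$.

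Since $p_\theta(t)$ is a supergradient of $u_\theta$ at $t$, we obtain a variational inequality of Minty type. For every network in $F$, with $x=S(U)$,
$$\sum_i p_{\theta_i}(z_i)(z_i-x_i)\le0\qquad\text{for all } z\in U.\tag{2}$$

The functions $p_\theta$ are positive and strictly decreasing, but they depend on $F$. To take limits, fix an ultrafilter on the set of all finite families that contains, for each network, the set of families including it. A statement holds *eventually* if it holds on a set in the ultrafilter, and $\lim$ denotes the limit along it. Every real quantity depending on $F$ has a limit in $[-\infty,\infty]$, and (2) holds eventually for each network.

We probe the rule with one kind of network. Let $z>0$ be a rate vector and $d$ a vector of signs $\pm1$ in which both signs occur. The *seesaw* on $(z,d)$ has a link $\{i,j\}$ of capacity $z_i+z_j$ whenever $d_i\ne d_j$. At a Pareto-optimal point every user lies on a full link, so $x_i-z_i=-\max_{j:d_j\ne d_i}(x_j-z_j)$. Hence $S$ chooses $z+\tau d$ for some real $\tau$.

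By linearity, $S$ chooses $\lambda(z+\tau d)$ when the capacities are multiplied by $\lambda$. Applying (2) there, for any $\lambda>0$ and any $\eta$ with $z+\eta d>0$, gives eventually
$$(\tau-\eta)\sum_i d_i\,p_{\theta_i}\big(\lambda(z_i+\eta d_i)\big)\ge0.\tag{3}$$

For the rest of this section we fix one type and drop its index.

**Lemma 3.1:** There is an *exponent* $\alpha\in[0,\infty]$ such that $\lim p(s)/p(t)=(t/s)^\alpha$ for all $0<s<t$.

*Proof:* Put $\rho(s,t)=\lim p(s)/p(t)$. We claim that $s'/t'<s/t$ implies $\rho(s,t)\le\rho(s',t')$. Otherwise, choose positive integers with $\rho(s',t')<n/m<\rho(s,t)$. Form the seesaw with $m$ users of sign $+$ at rate $s$ and $n$ users of sign $-$ at rate $t$. With $\lambda=1$ and $\eta=0$, (3) gives $\tau\ge0$. We can also write $(s',t')=\lambda(s+\eta,t-\eta)$ with $\eta<0$, and then (3) gives $\tau\le\eta$. This contradiction proves the claim.

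For a real interval $I=[a,b]$, put $f(I)=\ln\rho(e^a,e^b)\in[0,\infty]$. This is additive over adjacent intervals. By the claim, $f(I)\le f(J)$ whenever $|I|<|J|$.

If $|I|/m<|J|/n$, cutting $I$ into $m$ equal pieces and $J$ into $n$ equal pieces gives $f(I)/m\le f(J)/n$. Letting $m/n$ decrease to $|I|/|J|$ yields $f(I)/|I|\le f(J)/|J|$ for all $I,J$. So this ratio is a constant $\alpha$. □

**Lemma 3.2:** Let $y$ be the max–min point of a compact convex set, let $x\ne y$ be another of its points, and put $d=y-x$. Let $z=y-\varepsilon d$ with $\varepsilon>0$ small. Among the users with $d_i\ne0$, those with the least $z_i$ all have $d_i>0$.

*Proof:* Consider only users with $d_i\neq0$, and let $t$ be their least rate in $y$. If all those with $y_i=t$ had $d_i<0$, then $z$ would be lexicographically better than $y$. So one of them has $d_i>0$. For small $\varepsilon$, the least $z_i$ occurs exactly at the users with $y_i=t$ and the largest $d_i$. □

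The exponent $0$ needs a finer analysis, which is given in the Appendix.

**Proposition 3.2:** If the exponent is $0$, then $S$ is a β-throughput rule for some $\beta\in[-\infty,\infty]$.

*Proof of Theorem 3.1:* Each listed rule selects the unique best point of $U$ under a ranking of rate vectors that is symmetric and independent of $U$. (Where a summand is $-\infty$ at zero, replace the comparison of sums by comparing first the number of positive rates and then the sums over those rates.) This gives axioms 3 and 4. Pareto optimality, (1) and $S(\lambda U)=\lambda S(U)$ follow from the definitions. For $v_0$, the last of these uses that throughput is constant on $\bar U$. By Lemmas 2.1 and 2.2, the listed rules are distributed Nash rules.

Conversely, let $S$ be a distributed Nash rule with exponent $\alpha$. By Proposition 3.2 we may assume $\alpha>0$. Let $x=S(U)$, let $y$ be the α-fair point, and suppose $d=y-x\ne0$. For $z$ strictly between $x$ and $y$, we have $z_i>0$ whenever $d_i\ne0$, and (2) reads
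$$\sum_{i:\,d_i\ne0}p(z_i)\,d_i\le0.\tag{4}$$

If $\alpha<\infty$, divide by $p(1)$ and take the limit to get $\sum z_i^{-\alpha}d_i\le0$. But the α-fair objective is strictly concave on the segment and largest at $y$, so its derivative at $z$ in the direction $d$ is positive. This is a contradiction.

If $\alpha=\infty$, take $z$ as in Lemma 3.2 and divide (4) by $p$ evaluated at the least $z_i$ that occurs in it. In the limit only the terms at that level remain, and they are all positive. This is again a contradiction. □

## IV. DISTRIBUTED COMPUTATION OF FAIR ALLOCATIONS

### A. The Nash Bargaining Solution

We allow weights, for use in Section V. The *weighted NBS* maximizes $\sum_iw_i\ln x_i$, where $w_i>0$.

**Proposition 4.1:** Let $x$ be the weighted NBS of any network and let $W=\sum_jw_j$. For $t\ge1$, the truncation algorithm satisfies
$$e^{-\varepsilon}x_i\le x_i(t)\le e^{\varepsilon}x_i,\qquad \varepsilon=\frac1t\sqrt{\frac{2W}{w_i}}.$$
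With equal weights, $T_K(N)\le\lceil\sqrt{2N}/\ln K\rceil$.

*Proof:* The argument is a nonlinear form of the Nash-Williams bound on effective resistance [19]. Let $\Gamma_k$ be the set of users at distance $k$ from $i$. Users on a link of capacity zero get zero in both the full and the truncated network. We discard them, and may assume $i$ is not among them. Let $W_k$ be the weight remaining in $\Gamma_k$.

The Kuhn–Tucker conditions give link prices $\mu_l\ge0$, positive only on full links, with $\sum_{l\ni j}\mu_l=w_j/x_j$. Let $x',\mu'$ be the rates and prices of the truncated network. Put
$$e_j=w_j\frac{(x_j-x_j')^2}{x_jx_j'}=-(x_j-x'_j)\Big(\frac{w_j}{x_j}-\frac{w_j}{x'_j}\Big),\qquad E_k=\sum_{j\in\Gamma_0\cup\dots\cup\Gamma_k}e_j.$$

Fix $k<t$. A link that meets $\Gamma_0\cup\dots\cup\Gamma_k$ is the same in both networks, so
$$(\mu_l-\mu_l')\big(x(l)-x'(l)\big)=\mu_l\big(c_l-x'(l)\big)+\mu'_l\big(c_l-x(l)\big)\ge0.$$
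Summing over these links and collecting terms by user gives
$$E_k\le\sum_{j\in\Gamma_{k+1}}(x_j-x'_j)(\pi_j-\pi'_j).$$
Here $\pi_j$ is the sum of $\mu_l$ over those of the links that contain $j$, and $\pi'_j$ is the corresponding sum of $\mu'_l$.

Since $0\le\pi_j\le w_j/x_j$ and $0\le\pi'_j\le w_j/x'_j$, each term is at most
$$\frac{w_j|x_j-x_j'|}{\max(x_j,x'_j)}\le\min\big(w_j,\sqrt{w_je_j}\big).$$
Hence $E_k\le W_{k+1}$ and, by Cauchy–Schwarz, $E_k^2\le W_{k+1}(E_{k+1}-E_k)$. If $E_0=0$ we are done. Otherwise
$$\frac1{E_k}-\frac1{E_{k+1}}\ge\frac1{W_{k+1}+E_k}\ge\frac1{2W_{k+1}},$$
and so
$$\frac1{E_0}\ge\sum_{k=1}^t\frac1{2W_k}\ge\frac{t^2}{2W}.$$
Finally, $E_0\ge w_i\ln^2(x_i/x'_i)$, because $(r-1)^2/r\ge\ln^2r$ for $r>0$. □

All our lower bounds use one observation. Suppose a user has the same $t$-view in two networks with at most $N$ users, and its rate in one exceeds $K^2$ times its rate in the other. Then no estimate suits both, so $T_K(N)>t$ for every algorithm.

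**Proposition 4.2:** For the NBS and each $K>1$, every algorithm has $T_K(N)=\Omega(\sqrt N)$.

*Proof:* Let $R=\lceil16K^4n\rceil$. Group $0$ is one user, and groups $1,\dots,n$ have $R$ users each. For $k<n$, link $k$ contains groups $k$ and $k+1$. Link $n$ contains group $n$. For $\tau\in\{0,2K^2/R\}$, give the groups the total rates
$$X_0=2/R+\tau,\qquad X_k=1+(-1)^k\tau\quad(k\ge1),$$
shared equally within each group. Choose the capacities so that all links are full. Only the capacity of link $n$ depends on $\tau$.

Put $\mu_0=1/X_0$ and $\mu_k=R/X_k-\mu_{k-1}$. For $k\ge1$ we have $|R/X_k-R|\le4K^2$. Thus $\mu_k$ is within $4K^2k$ of $\mu_0$ or of $R-\mu_0$, according to the parity of $k$. Both of these numbers are at least $R/(4K^2)\ge4K^2n$. So all $\mu_k\ge0$, and the rates satisfy the Kuhn–Tucker conditions for the NBS.

The two values of $X_0$ have ratio $1+K^2$. Therefore $T_K(nR+1)\ge n$. □

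### B. All Other Rules

We use *ladder* networks. A ladder has layers $0,\dots,n$, each of $M$ users. Layers $k$ and $k+1$ are joined by $M$ links, according to a *gear* $m_k\in\{M,1,1/M\}$. The $j$th link contains:

- user $j$ of layer $k$ and all of layer $k+1$, if $m_k=M$;
- user $j$ of each of the two layers, if $m_k=1$;
- all of layer $k$ and user $j$ of layer $k+1$, if $m_k=1/M$.

Each user of layer $n$ also has a peak-rate link.

A *profile* $x_0,\dots,x_n>0$ gives rate $x_k$ to each user of layer $k$. It determines the capacities by the requirement that all links be full. The capacities between layers $k$ and $k+1$ depend only on $x_k+m_kx_{k+1}$. So if two profiles differ by $\delta$, where $\delta_{k+1}=-\delta_k/m_k$, their networks differ only in the peak rates of layer $n$.

**Lemma 4.1:** Let $0<\alpha\le\infty$. If $x_{k+1}\le m_k^{-1/\alpha}x_k$ for all $k<n$, the profile is the α-fair allocation of its ladder.

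*Proof:* Let $\alpha<\infty$. Give equal prices to the links between layers $k$ and $k+1$. If a user of layer $k$ pays $P_k$ per unit on them, a user of layer $k+1$ pays $m_kP_k$. Let $P_n$ be the price of the peak-rate links. The Kuhn–Tucker equations are
$$P_0=x_0^{-\alpha},\qquad P_{k+1}=x_{k+1}^{-\alpha}-m_kP_k.$$
By induction and the hypothesis, $0\le P_k\le x_k^{-\alpha}$, as required.

For $\alpha=\infty$, the hypothesis says that the profile is nonincreasing. Each user then has a full link on which no rate exceeds its own. This is the bottleneck criterion for max–min fairness [3, Section 6.5]. □

**Proposition 4.3:** Let $S$ be α-fair with $\alpha\ne1$, or a β-throughput rule. For each $K>1$, every algorithm has $T_K(N)=\Omega(N)$. This holds on networks with bounded route lengths, boundedly many users per link, and capacity ratios polynomial in $N$, where the bounds depend on $S$ and $K$.

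*Proof:* Let $S$ be α-fair. Put $m=M$ if $\alpha>1$ and $m=1/M$ if $\alpha<1$, and let $q=m^{(1/\alpha-1)/2}$. Since $\alpha\ne1$, we can fix $M$ so large that $q\le1/(3K^2)$. Let $h$ be the least integer with $K^2q^h\le1/(4n)$. Then $h=O(\log n)$, so $h\le n$ for large $n$.

Use gear $m$ for $k<h$ and gear $1$ for $k\ge h$. Define
$$X_k=(q\,m^{-1/\alpha})^k\quad(k\le h),\qquad X_k=X_h\Big(1-\frac{k-h}{2n}\Big)\quad(k\ge h),$$
and put $\delta_0=K^2$ and $\delta_{k+1}=-\delta_k/m_k$. Then $|\delta_k|=K^2q^kX_k$ for $k\le h$, and $|\delta_k|\le X_h/(4n)$ for $k\ge h$.

Let $x$ be either $X$ or $X+\delta$. Both are positive. For $k<h$ we have $x_{k+1}\le\frac43X_{k+1}$ and $x_k\ge\frac23X_k$, so
$$x_{k+1}/x_k\le2q\,m^{-1/\alpha}\le m^{-1/\alpha}.$$
For $k\ge h$ we have $X_k-X_{k+1}\ge|\delta_k|+|\delta_{k+1}|$, so $x_{k+1}\le x_k$.

By Lemma 4.1, both profiles are α-fair. Layer $0$ receives $1$ in the first and $1+K^2$ in the second. Hence $T_K(M(n+1))\ge n$. The capacity ratios are polynomial because $h=O(\log n)$.

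Now let $S$ be a throughput rule. Take users $0,\dots,n$, with $n$ even, and unit links $\{k,k+1\}$. The throughput is at most $x_0+n/2$, and $1+n/2$ is attainable. So $S$ gives $x_0=1$ and $x_1=0$. If user $n$ and its link are removed, the constant vector $1/2$ has maximal throughput, and every throughput rule chooses it. User 1 has the same view in the two networks for $t<n-2$. □

*Proof of Theorem 2.1:* Theorem 3.1 lists the possible rules. For the NBS, apply Propositions 4.1 and 4.2. For the others, apply Lemma 2.1 and Proposition 4.3. □

**Remark 4.1:** The reason for the gap can be read from the prices. Under α-fairness, a user spends $x^{1-\alpha}$ at the optimal link prices. If $\alpha\ne1$, distant users on links of a different size can spend far more than a given user, and so dictate its rate. Under the NBS all users spend the same amount, and moving one of them by a fixed factor from distance $t$ takes order $t^2$ others.

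## V. BUDGETS AND PRICING FOR ELASTIC SERVICES

We now allow any set of types, with symmetry only within a type. Nothing is assumed about how a rule compares different types.

Given $\omega_\theta>0$ for each type, the *weighted α-fair rule* multiplies the α-fair summand of user $i$ by $\omega_{\theta_i}^\alpha$. For $\alpha=\infty$, it is max–min in the coordinates $x_i/\omega_{\theta_i}$. As in the proof of Theorem 3.1, these are distributed Nash rules.

**Theorem 5.1:** Let $S$ be a distributed Nash rule with any set of types.

1. $S$ gives all users positive rates whenever all capacities are positive if and only if it is weighted α-fair for some $\alpha\in(0,\infty]$.
2. $S$ is fast if and only if it is a weighted NBS with positive weights depending only on the types.

*Proof:* The "if" part of 1) follows from the definition of the rules, and that of 2) from Proposition 4.1.

For the converses, let two users of types $\theta$ and $\theta'$ share one link, and let $\omega(\theta,\theta')\in[0,\infty]$ be the ratio of their rates. This network is a seesaw. For $s,t>0$, (3) gives eventually
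$$p_\theta(s)\ge p_{\theta'}(t)\ \text{ if } s/t<\omega(\theta,\theta'),\qquad p_\theta(s)\le p_{\theta'}(t)\ \text{ if } s/t>\omega(\theta,\theta').\tag{5}$$

1\) Fix a type $0$, with exponent $\alpha$. Positivity gives $\alpha>0$, by Proposition 3.2 and Remark 3.1. It also gives $\omega_\theta:=\omega(\theta,0)\in(0,\infty)$. By (5), eventually $p_0(t'')\le p_\theta(s)\le p_0(t')$ whenever $t'<s/\omega_\theta<t''$.

If $\alpha<\infty$, it follows that $\lim p_\theta(s)/p_0(1)=\omega_\theta^\alpha s^{-\alpha}$. If $\alpha=\infty$, it follows that $\lim p_\theta(s)/p_{\theta'}(t)=\infty$ whenever $s/\omega_\theta<t/\omega_{\theta'}$. The argument following (4) now identifies $S$ as weighted α-fair. For $\alpha=\infty$, Lemma 3.2 is applied in the coordinates $x_i/\omega_{\theta_i}$.

2\) Let $S$ be fast. By the proof of Theorem 3.1 and by Proposition 4.3, every type has exponent $1$. If all ratios $\omega(\theta,\theta')$ are finite, they are also positive, and the argument for 1) shows that $S$ is a weighted NBS.

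Suppose instead that $\omega(\theta,\theta')=\infty$. By (5), $\lim p_{\theta'}(t)/p_\theta(1)\le1/s$ for every $s$, so this limit is $0$. Take a ladder of users of type $\theta$ with $M=1$, and the two profiles
$$2-\frac kn\qquad\text{and}\qquad 2-\frac kn+\frac{(-1)^k}{2n}.$$
By Lemma 4.1, each is the NBS of its ladder. Add one user of type $\theta'$, sharing a link of capacity $2+1/(2n)$ with layer $0$.

Apply (4) with $y$ equal to the profile extended by $0$. After division by $p_\theta(1)$, the new user's term vanishes in the limit. As before, the users of type $\theta$ must receive the profile. By Pareto optimality, the new user receives $1/(2n)$ in one network and $0$ in the other. Its views agree for $t\le n$, so $S$ is not fast. □

Now let the types be budgets $B>0$. Call a rule *neutral to pooling* if, on a single link shared with one other user, two users with budgets $B$ and $B'$ together receive what one user with budget $B+B'$ would.

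**Corollary 5.1:** The only fast Nash rule that is neutral to pooling is the one that maximizes $\prod_i x_i^{B_i}$.

*Proof:* By Theorem 5.1, a fast Nash rule has weights $w(B)>0$, and it divides a single link in proportion to them. Neutrality says exactly that $w(B+B')=w(B)+w(B')$. A positive additive function is linear. □

**Remark 5.1:** This is the allocation of [21, Proposition 5.1]. Its Kuhn–Tucker prices on the physical links satisfy $x_i\sum_{l\ni i}\mu_l\le B_i$, and the left side is the congestion charge proposed there.

## VI. CONCLUSION

On networks, Nash's axioms and distributed implementation allow every α-fair rule and a family of throughput rules, and nothing else. Among these, only proportional fairness can give every user its rate within a fixed factor in sublinear worst-case time. With budgets and neutrality to pooling, the same requirements force the allocation of [21].

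The classification uses all 0–1 routing matrices, the linear lower bound for α-fairness uses unequal capacities, and the upper bound uses unrestricted messages. We do not know which further rules become possible when the topology is restricted, for example to lines or trees.

## APPENDIX

### A. Proof of Lemma 2.2

Necessity is clear. For sufficiency, let $U$ and $DU$ be rate sets. Users whose rate is zero throughout $U$ form a factor $\{0\}$ of both. By (1) we may remove them, so that $U$ is full-dimensional.

Each facet of $U$ outside the coordinate hyperplanes comes from a link $l$ and has the indicator vector $\mathbf 1_l$ as its normal. The corresponding facet of $DU$ has normal $D^{-1}\mathbf 1_l$, which must be proportional to a 0–1 vector. So $D$ is constant on $l$. These links suffice to describe $U$. Hence $U$ is a product of rate sets on each of which $D$ is a scalar, and (1) gives $S(DU)=DS(U)$. □

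### B. Proof of Proposition 3.1

We need three lemmas. The first adapts Nash's comparison with a symmetric problem.

**Lemma A.1:** Let $x=S(U)$ and $y\in U$. Put two users in the same class if they have the same type and the same rate in $y$. If $\sum_{i\in G}(y_i-x_i)\ge0$ for every class $G$, then $y=x$.

*Proof:* Let $V$ have one link for each class $G$, of capacity $\sum_{i\in G}y_i$. By (1), Pareto optimality and symmetry, $S(V)=y$. By hypothesis, $x\in V$. Thus $U\cap V$ contains both points, and axiom 3 gives $x=S(U\cap V)=y$. □

**Lemma A.2:** For two users of one type and $0\le a\le b$, let $V(a,b)=\{x\ge0:x_1\le a,\ x_1+x_2\le a+b\}$. Then $S(V(a,b))=(a,b)$.

*Proof:* By Pareto optimality, the chosen point is $(a-h,b+h)$ with $h\ge0$. Suppose $h>0$. Choose an integer $k\ge1$ such that $\varepsilon=(b-a+2h)/(2k+2)\le h$. Put $t_j=a-h+(2j+1)\varepsilon$ for $0\le j\le k$, so that $t_k=b+h-\varepsilon$.

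For $j=1,\dots,k$, add a separate link of capacity $t_{j-1}+t_j$ with two new users of the same type. There $S$ chooses $(t_{j-1}+\varepsilon,\ t_j-\varepsilon)$.

Let $y$ give $(t_0,t_k)$ to the original pair and $(t_{j-1},t_j)$ to the $j$th new pair. This is feasible. Each rate $t_j$ is held by two users, one gaining $\varepsilon$ and one losing $\varepsilon$ relative to $S$. This contradicts Lemma A.1. □

**Lemma A.3:** Let $x=S(U)$ and $y\in U$. If
$$G_\theta(t):=\sum_{i:\ \theta_i=\theta,\ y_i\le t}(y_i-x_i)\ge0$$
for all $\theta$ and $t$, then $y=x$.

*Proof:* For each type $\theta$ and each two consecutive values $t<t'$ of $y$ on that type, choose an integer $k\ge1$ with $\varepsilon=G_\theta(t)/k\le(t'-t)/2$. Add $k$ separate copies of $V(t+\varepsilon,t'-\varepsilon)$ with users of type $\theta$, and extend $y$ by $(t,t')$ on each copy.

By Lemma A.2, these copies contribute $-G_\theta(t)$ to the class sum at $t$ and $+G_\theta(t)$ to the class sum at $t'$. In the enlarged network, every class sum is therefore zero, except at the highest value $t$ of each type, where it is $G_\theta(t)\ge0$. Lemma A.1 applies. □

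*Proof of Proposition 3.1:* First consider one network, with $x=S(U)$. Let $\Lambda_{\theta k}(y)$ be the sum of the $k$ smallest rates of type $\theta$ in $y$. These functions are concave and piecewise linear.

We claim that $y\in U$ and $\Lambda(y)\ge\Lambda(x)$ imply $y=x$. Let $z=x+\varepsilon(y-x)$, with $\varepsilon\in(0,1)$ so small that $x_i<x_j$ implies $z_i<z_j$. By concavity, $\Lambda(z)\ge\Lambda(x)$. If $k$ users of type $\theta$ have $z_i\le t$, they hold the $k$ smallest rates of that type in both $z$ and $x$. Their total gain is $\Lambda_{\theta k}(z)-\Lambda_{\theta k}(x)\ge0$. Lemma A.3 gives $z=x$, which proves the claim.

Thus $\Lambda(x)$ is Pareto optimal in the polyhedron $\{v: v\le\Lambda(y)\text{ for some }y\in U\}$. A Pareto-optimal point of a polyhedron maximizes some linear function with strictly positive coefficients [8]. So $x$ maximizes $\sum\gamma_{\theta k}\Lambda_{\theta k}$ over $U$, with all $\gamma_{\theta k}>0$. This concave function then has a supergradient $g$ at $x$ with $g\cdot(y-x)\le0$ for all $y\in U$.

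Write $g=\sum\gamma_{\theta k}g^{\theta k}$, where $g^{\theta k}$ is a convex combination of indicator vectors of sets holding the $k$ smallest rates of type $\theta$ in $x$. The largest $k$ of each type shows that $g>0$. If $\theta_i=\theta_j=\theta$ and $x_i<x_j$, then $g_i^{\theta k}\ge g_j^{\theta k}$ for all $k$. The inequality is strict when $k$ counts the rates of that type not exceeding $x_i$. Hence $g_i>g_j$.

We now build utilities from these slopes, in the manner of Afriat [2]. Choose a positive, bounded, strictly decreasing, right-continuous function $p_\theta$ such that
$$p_\theta(x_i)\le g_i\le p_\theta(x_i-)$$
for every user $i$ of type $\theta$, omitting the second inequality if $x_i=0$. This is possible because users with larger rates have strictly smaller $g_i$: let $p_\theta$ jump across the values $g_i$ at each rate, and interpolate between rates. With $u_\theta(t)=\int_0^tp_\theta$, every $y\in U$ satisfies
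$$\sum_iu_{\theta_i}(y_i)\le\sum_iu_{\theta_i}(x_i)+g\cdot(y-x)\le\sum_iu_{\theta_i}(x_i).$$
This proves the result for one network.

Apply it to the product of a network and a relabeled disjoint copy. By (1) and strict concavity, $S$ makes the same choice in both, so labels do not matter. We may therefore make the networks of a finite family disjoint and apply the result to their product. □

### C. Proof of Proposition 3.2

Let $x=S(U)$. For any $y\in U$, dividing (4) by $p(1)$ and taking the limit gives $\sum_i(y_i-x_i)\le0$. So $x\in\bar U$. It remains to find how $S$ chooses within $\bar U$.

For an interval $I=[s,t]$ with $0<s<t$, put $\nu(I)=p(s)-p(t)>0$, and let $\sigma(I,J)=\lim\nu(I)/\nu(J)$. We first show that
$$\sigma(\lambda I,\lambda J)\le\sigma(I',J')\quad\text{if } I\subset\operatorname{int}I',\ J'\subset\operatorname{int}J,\ \lambda>0.\tag{6}$$

Suppose instead that $\sigma(I',J')<n/m<\sigma(\lambda I,\lambda J)$, where $I=[s_1,s_2]$ and $J=[t_1,t_2]$. Form the seesaw whose users of sign $+$ are $m$ at rate $s_1$ and $n$ at rate $t_2$, and whose users of sign $-$ are $m$ at rate $s_2$ and $n$ at rate $t_1$.

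At scale $\lambda$ with $\eta=0$, the sum in (3) is $m\nu(\lambda I)-n\nu(\lambda J)$, which is eventually positive. So $\tau\ge0$. At scale $1$ with a small $\eta<0$, the sum is at most $m\nu(I')-n\nu(J')$, which is eventually negative. So $\tau\le\eta<0$. This contradiction proves (6).

*Case 1: $\sigma$ is always finite.* Then it is also always positive, and
$$P(t)=\lim\frac{p(t)-p(1)}{\nu([1,2])}$$
is real and strictly decreasing. Write $\bar\nu([s,t])=P(s)-P(t)$.

Let the endpoints of $I$ and $J$ be continuity points of $P$. Letting $I'\downarrow I$ and $J'\uparrow J$ in (6), and then exchanging $I$ and $J$, gives $\bar\nu(\lambda I)/\bar\nu(\lambda J)=\bar\nu(I)/\bar\nu(J)$. Hence, for all such intervals,
$$\bar\nu(\lambda I)=c(\lambda)\,\bar\nu(I).\tag{7}$$

Shrinking $I$ around a continuity point $t_0$ shows that $P$ is continuous at every $\lambda t_0$. So (7) holds for all intervals. The function $c$ is then positive, continuous and multiplicative, so $c(\lambda)=\lambda^{-\beta}$ for some real $\beta$.

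Being monotone, $P$ is differentiable somewhere. By (7) it is differentiable everywhere, with $P'(t)=P'(1)\,t^{-\beta-1}$. Thus $P=a+b\,v_\beta'$ with $b>0$.

Let $y$ be the point chosen by the β-throughput rule, and suppose $d=y-x\ne0$. Since $\sum_id_i=0$, we may replace $p(z_i)$ by $p(z_i)-p(1)$ in (4). Dividing by $\nu([1,2])$ and taking the limit gives $\sum v_\beta'(z_i)d_i\le0$. This contradicts strict concavity and the optimality of $y$ on $\bar U$.

*Case 2: $\sigma(I,J)=\infty$ for some $I,J$.* Describe intervals in logarithmic coordinates, so that scaling becomes translation. Cut the line into cells of length $6\delta$. For small $\delta$, $J$ contains a cell, and $I$ is covered by finitely many cells. So some two adjacent cells have $\sigma=\infty$ in one order or the other. At least one of the two orders occurs for arbitrarily small $\delta$.

Suppose that the left cell dominates for arbitrarily small $\delta$. For such $\delta$ and every real $h$, (6) gives
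$$\sigma\big([h-\delta,h+7\delta],\ [h+8\delta,h+10\delta]\big)=\infty.$$
The first interval is a union of four translates of the second. Hence every interval $E$ of length $2\delta$ has a translate $E'$, moved left by between $3\delta$ and $9\delta$, with $\sigma(E',E)=\infty$.

Let $A=[a,b]$, and let $B$ be a compact interval in $[b,\infty)$. Choose such a $\delta$ with $11\delta\le b-a$. Cover $B$ by finitely many intervals $E\subset[b,\infty)$ of length $2\delta$. Starting from any of them, repeated moves to the left reach an interval inside $A$. Hence $\sigma(A,E)=\infty$ for each $E$, and so $\sigma(A,B)=\infty$.

Return to the original coordinates. Let $y$ be the max–min point of $\bar U$, suppose $d=y-x\ne0$, and take $z$ as in Lemma 3.2. Let $t_1<\dots<t_k$ be the values of $z$ on the users with $d_i\ne0$, and put $D_j=\sum_{i:z_i\le t_j}d_i$. Then $D_1>0$ and $D_k=0$. Summation by parts turns (4) into
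$$\sum_{j<k}D_j\,\nu([t_j,t_{j+1}])\le0.\tag{8}$$
Dividing by $\nu([t_1,t_2])$ and taking the limit gives $D_1\le0$, a contradiction. So $S$ is the throughput rule with $\beta=\infty$.

If instead the right cell dominates for arbitrarily small $\delta$, the mirror argument gives $\sigma(B,A)=\infty$ whenever $B$ lies to the right of $A$. Let $y$ be the min–max point of $\bar U$, and suppose $y\ne x$. Lemma 3.2, applied to $-\bar U$, shows that the users at level $t_k$ with $d_i\neq 0$ have $d_i<0$. So $D_{k-1}>0$. Dividing (8) by $\nu([t_{k-1},t_k])$ gives a contradiction. Thus $S$ is the throughput rule with $\beta=-\infty$. □
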